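\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ke}{K_{\mathrm{eff}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Multi-Server Jointly-Private Linear Computation\\ with Limited Message Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the download rate of Jointly-Private Linear Computation (JPLC) depends on the message size. In JPLC, $N$ non-colluding servers hold the same $K$ messages, and a user computes a linear combination of $D$ of them, with uniformly random nonzero coefficients, while hiding from each server which messages are involved. Esmati and Heidarzadeh showed that the capacity equals that of Private Information Retrieval (PIR) with $K-D+1$ messages, and attained it with messages of $N^{\binom{K}{D}}$ symbols. We express the rate of a protocol as the PIR capacity for $\Ke$ messages, and determine both ends of the tradeoff between $\Ke$ and the message size when $N\geq 2$ is fixed, $K\to\infty$, and $D/K\to\alpha\in(0,1)$. For messages of subexponential size, the smallest limit of $\Ke/K$ is $1-\alpha\log_N(N-1)$ if $\alpha\leq 1-1/N$, and is the base-$N$ binary entropy of $\alpha$ otherwise. This value is strictly larger than $1-\alpha$, and a single symbol of a suitable constant-size field attains it. At the other end, messages of size $N^{(1-\alpha+o(1))K}$ are necessary and sufficient for $\Ke/K\to 1-\alpha$. The converse bounds hold over every finite field and for all zero-error protocols, linear or not, in which the length of each answer is determined by its query.
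\end{abstract}

\section{Introduction}
We consider the problem of \emph{Jointly-Private Linear Computation (JPLC)} when the size of the messages is limited. A dataset of $K$ independent messages is replicated on $N$ non-colluding servers. A user wants one linear combination of $D$ messages, and no server may learn anything about the index set of these messages. The coefficients need not be protected.

Esmati and Heidarzadeh~\cite{EH} proved that the capacity of JPLC is
\begin{equation}\label{eq:cap}
\frac{1-1/N}{1-N^{-(K-D+1)}},
\end{equation}
which is the capacity of Private Information Retrieval (PIR) with $K-D+1$ messages~\cite{SJ17}. Kazemi and Sprintson~\cite{KS} obtained the same formula. In Private Linear Computation (PLC), where the coefficients are hidden too, $K-D+1$ is replaced by $K$~\cite{SJ19}. Both capacities tend to $1-1/N$ as $K-D$ grows, so the benefit of the weaker privacy requirement is measured by this exponent. The protocols of~\cite{EH,KS} obtain the benefit with messages of $N^{\binom{K}{D}}$ symbols. We ask how much of it can be kept with shorter messages.

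For PIR, short messages cost nothing when the expected download is counted. Messages of $N-1$ symbols suffice for the rate $1-1/N$~\cite{SRR}, and Tian, Sun, and Chen~\cite{TSC} showed that they suffice for the capacity. (For the worst-case download, see~\cite{SJlength}.) The closest work to ours is that of Erhili and Heidarzadeh~\cite{ErH} on PIR with private side information, the problem from which~\cite{EH} derives its converse. They reach the capacity of that problem with $N-1$ symbols when there are more servers than side information messages, and report a small instance outside this range in which one-bit messages fall short.

The lower bounds on message size in~\cite{TSC,ZX} come from the equality conditions of a capacity converse; see also~\cite{DPKK} for general collusion patterns. They concern linear or decomposable protocols whose rate is exactly the capacity. Here we need bounds for arbitrary protocols, including those whose excess over $1-1/N$ is exponentially smaller than that of~\eqref{eq:cap}.

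\subsection{Main Contributions}
Let $\Ke$ be the number of messages for which the PIR capacity formula gives the rate of a protocol. Let $N$ be fixed and $D/K\to\alpha\in(0,1)$. We count the expected download, with answer lengths determined by the queries.

First, we find the smallest limit of $\Ke/K$ for messages of subexponential size. It is strictly larger than the value $1-\alpha$ given by~\eqref{eq:cap}, and it is attained with messages of constant size. In particular, for two servers and $\alpha\leq 1/2$ it equals $1$. To first order, the advantage of JPLC over the PLC capacity then disappears.

Next, we show that $\Ke/K\to 1-\alpha$ requires messages of size at least $N^{K-D-o(K)}$. This is tight, since a reorganization of the protocol of~\cite{EH} attains~\eqref{eq:cap} with $N^{K-D}$ symbols from any field of size at least $K$. Thus the doubly exponential message length in~\cite{EH} can be made singly exponential, and the resulting exponent cannot be lowered even if $o(K)$ is given up in $\Ke$.

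\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$, and $m=K-D$. Entropy to the base $p$ is denoted by $H_p$. All other entropies, the binary entropy function $h$, and the relative entropy $\mathrm{KL}$ are in nats.

\section{Problem Setup}
\subsection{Models and Assumptions}
Let $N\geq 2$ and $1\leq D\leq K$, and let $q$ be a power of a prime $p$. Every server stores $X=(X_1,\dots,X_K)$, where $X_i\in\F_q^T$. The \emph{message size} is the integer $B=T\log_p q$, which is the number of bits per message when $p=2$. For $S\subseteq[K]$, let $X_S=(X_i)_{i\in S}$. The user's demand is $Z=\sum_{i\in W}v_iX_i$, with support $W$ and coefficient vector $V$. As in~\cite{EH}, we assume the following.
\begin{enumerate}
\item The messages are independent and uniform over $\F_q^T$.
\item $W$ is uniform over the $D$-subsets of $[K]$, and $V$ is uniform over $(\F_q^{\times})^D$.
\item $W$, $V$, and $X$ are independent.
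\end{enumerate}

\subsection{Privacy and Recoverability Conditions}
The user sends a random query $Q_n$, taken from a finite set, to server $n$. The tuple $(W,V,Q_1,\dots,Q_N)$ is called the \emph{transcript}, and is independent of $X$. Server $n$ returns a string $A_n$ of $\ell_n\geq 0$ symbols from $\F_p$. The length $\ell_n$ is a function of $Q_n$, and $A_n$ is an arbitrary function of $Q_n$ and $X$. A \emph{JPLC protocol} satisfies two conditions.
\begin{itemize}
\item \emph{Joint Privacy:} $Q_n$ is independent of $W$ for each $n\in[N]$.
\item \emph{Recoverability:} $Z$ is a function of the transcript and $A_1,\dots,A_N$.
\end{itemize}

\subsection{Problem Statement}
The \emph{rate} of a protocol is $R=B/\sum_n\E\ell_n$. In~\cite{EH} the download is measured by entropy. Since the message size is now limited, we count transmitted symbols, as in~\cite{TSC}. The capacity is still~\eqref{eq:cap}, by Lemmas~\ref{lem:basic} and~\ref{lem:ext} below. Define the \emph{gain} $\gamma$ and the \emph{effective number of messages} $\Ke$ by
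\[
R=\frac{1-1/N}{1-\gamma},\qquad \Ke=\log_N\frac1\gamma,
\]
with $\Ke=\infty$ if $\gamma\leq 0$. A smaller $\Ke$ means a higher rate.

We study sequences of protocols in which $N$ is fixed, $K\to\infty$, and $D/K\to\alpha\in(0,1)$. The field and the message length may vary with $K$. All asymptotic notation refers to such a sequence.

\section{Main Results}
Theorem~\ref{thm:short} characterizes what short messages can achieve, and Theorem~\ref{thm:long} characterizes the message size needed to match the exponent in~\eqref{eq:cap}. They are proved in Sections~\ref{sec:short} and~\ref{sec:long}.

\begin{theorem}\label{thm:short}
Fix $N\geq 2$ and $\alpha\in(0,1)$, and let
\[
\eta_N(\alpha)=
\begin{cases}
1-\alpha\log_N(N-1), & \alpha\leq 1-1/N,\\
h(\alpha)/\ln N, & \alpha>1-1/N.
\end{cases}
\]
Every sequence of JPLC protocols with $D/K\to\alpha$ and $\ln B=o(K)$ satisfies $\Ke\geq(\eta_N(\alpha)-o(1))K$.

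Conversely, for all $N,K,D$ and every prime $p$ with $p^{N-1}>N$, there is a JPLC protocol with $q=p^{N-1}$, $T=1$, and
\begin{equation}\label{eq:short}
\frac1\gamma=1+\sum_{w=D}^{K}\binom{K}{w}(N-1)^{w-D+1}.
\end{equation}
It has $B=N-1$, and $\Ke/K\to\eta_N(\alpha)$ when $D/K\to\alpha$.
\end{theorem}

A protocol with positive gain must sometimes ask one server for fewer than $B/(N-1)$ symbols. To prove the converse, we show that if the messages are short, then on a suitable part of this event the query of a second server nearly determines $W$. Different supports therefore need essentially different queries, and by privacy all of these queries must be used whatever the demand is. Counting them bounds the probability of the event. For achievability, each server returns one trace of a random linear combination of the messages, or nothing.

\begin{remark}
We have $\eta_N(\alpha)>1-\alpha$ for all $N$ and $\alpha$. On the first branch this is immediate. On the second, $h(\alpha)>-(1-\alpha)\ln(1-\alpha)>(1-\alpha)\ln N$. For instance, when $D=K/2$ the capacity corresponds to $\Ke\approx 0.5K$, whereas subexponential messages give at best $\Ke\approx K$ with two servers and $\Ke\approx 0.685K$ with three.
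\end{remark}

\begin{theorem}\label{thm:long}
Fix $N\geq 2$ and $\alpha\in(0,1)$. Every sequence of JPLC protocols with $D/K\to\alpha$ and $\Ke\leq(1-\alpha+o(1))K$ satisfies
\[
\log_N B\geq(1-\alpha-o(1))K.
\]
Conversely, for all $N,K,D$ and every prime power $q\geq K$, there is a JPLC protocol with $T=N^{K-D}$ and $\Ke=K-D+1$. For $q=2^{\lceil\log_2K\rceil}$ and $D/K\to\alpha$, it has $\log_N B=(1-\alpha+o(1))K$.
\end{theorem}

For the converse, we show that such a high rate prevents every query from singling out $W$, even conditionally on the event above. This forces an entropy deficit of the answers to grow by a factor close to $N$ at nearly all of $K-D$ steps. The deficit starts from at least one symbol and cannot exceed $B$.

\begin{remark}
The two theorems settle the ends of the tradeoff. The smallest limit of $\Ke/K$ for $B=N^{\beta K}$ with $0<\beta<1-\alpha$ remains open. Both converse proofs use the fact that answer lengths are integers, and we make no claim for a download measured by entropy.
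\end{remark}

\section{Proof of Theorem~\ref{thm:short}}\label{sec:short}
\subsection{Converse Proof}
In this section, we consider a sequence of protocols with $\gamma>0$ and $\ln B=O(K)$. Lemmas~\ref{lem:basic}--\ref{lem:flat} hold in this generality and are used again in Section~\ref{sec:long}. Lemma~\ref{lem:conv1} is the converse for Theorem~\ref{thm:short}.

For a fixed value of $Q_n$ and for $S\subseteq[K]$, define
\begin{align*}
f_n&=B-(N-1)\ell_n,\\
u_n(S)&=B-(N-1)H_p(A_n\mid X_{[K]\setminus S}),
\end{align*}
where the entropy is over the messages only. Thus $f_n$ and $u_n(S)$ are random variables determined by $Q_n$. Put $F=\sum_nf_n$ and $t(S)=\min_nu_n(S)$. Each $f_n$ is an integer, $u_n$ and $t$ are non-increasing in $S$, and
\begin{equation}\label{eq:range}
f_n\leq u_n(S)\leq u_n(\emptyset)=B,\qquad \E F=NB\gamma.
\end{equation}
The first lemma is the recursion of~\cite{SJ17}, stated for individual transcripts.

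\begin{lemma}\label{lem:basic}
For every transcript, every $S$ disjoint from $W$, and every $i\in W$,
\begin{equation}\label{eq:step}
\sum_{n}u_n(S+i)\leq t(S).
\end{equation}
Moreover, $\gamma\leq N^{-(m+1)}$, and for every $n$ and every fixed $S$ with $|S|\leq m$,
\begin{equation}\label{eq:mean}
\E[u_n(S)-f_n]\leq BN^{1-|S|}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the transcript. The answers and $X_{[K]\setminus(S+i)}$ determine $X_i$, since they determine $Z$ and $v_i\neq0$. Hence
\begin{align*}
\sum_nH_p(A_n\mid X_{[K]\setminus(S+i)})
&\geq H_p(A_{[N]}\mid X_{[K]\setminus(S+i)})\\
&=B+H_p(A_{[N]}\mid X_{[K]\setminus S})\\
&\geq B+\max_nH_p(A_n\mid X_{[K]\setminus S}),
\end{align*}
which is~\eqref{eq:step}.

Now fix $S$ with $|S|\leq m$ and $i\notin S$. Condition on a value of $W$ that contains $i$ and avoids $S$. By privacy, this does not change the distribution of any $Q_n$. So~\eqref{eq:step} gives $\sum_n\E u_n(S+i)\leq\frac1N\sum_n\E u_n(S)$. By induction, $\sum_n\E u_n(S)\leq BN^{1-|S|}$ whenever $|S|\leq m+1$. Both remaining claims follow from~\eqref{eq:range} and $\gamma>0$.
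\end{proof}

Next, we isolate an event that accounts for the gain.

\begin{lemma}\label{lem:event}
After relabeling the servers, there are an integer $\tau\in[B]$ and an event $\mathcal G$, determined by the transcript and contained in $\mathcal P=\{\tau\leq f_1<2\tau\}$, such that
\begin{equation}\label{eq:prob}
\Pr(\mathcal G)\geq\Omega(1/K)\cdot\max\{\Pr(\mathcal P),\,B\gamma/\tau\}.
\end{equation}
On $\mathcal G$, we have $f_n\geq-2N\tau$ for all $n$. Also on $\mathcal G$, for all $S$ disjoint from $W$ and all $i\in W$, we have $t(S)\geq-\tau/2$ and
\begin{equation}\label{eq:mark}
u_2(S+i)\leq t(S)-\frac{u_1(S+i)}{2N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\max\{0,f_1,\dots,f_N\}$, and let $\mathcal G_0$ be the event that $g\geq1$ and $F\geq-g/(2N)$. Always $F\leq Ng$. Since $g$ is an integer, $F\leq-g/(2N)$ outside $\mathcal G_0$. Therefore
\[
0<\E F\leq\Big(N+\frac1{2N}\Big)\E[g\mathbf 1_{\mathcal G_0}]-\frac{\E g}{2N},
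\]
and $\E[g\mathbf 1_{\mathcal G_0}]=\Omega(\E g)$.

Partition $\mathcal G_0$ according to a server with the largest $f_n$, a different server with the smallest $f_n$, and the power of two $\tau$ with $\tau\leq g<2\tau$. There are $O(K)$ parts, so one part $\mathcal G$ has $\tau\Pr(\mathcal G)=\Omega(\E g/K)$. Call its two servers $1$ and $2$, respectively. Then~\eqref{eq:prob} follows from $\E g\geq\tau\Pr(\mathcal P)$ and $\E g\geq\E F/N=B\gamma$.

On $\mathcal G$ we have $f_n\geq F-(N-1)f_1\geq-2N\tau$. By~\eqref{eq:range} and~\eqref{eq:step}, we also have $t(S)\geq F\geq-\tau/2$ and
\begin{align*}
u_2(S+i)&\leq t(S)-F+f_2,\\
u_2(S+i)&\leq t(S)-u_1(S+i)-(N-2)f_2.
\end{align*}
Adding $N-2$ times the first inequality to the second gives
\[
(N-1)\big(t(S)-u_2(S+i)\big)\geq u_1(S+i)+(N-2)F.
\]
Since $(N-2)F\geq-f_1/2\geq-u_1(S+i)/2$, this proves~\eqref{eq:mark}.
\end{proof}

We now reveal the indices outside $W$ one at a time. Given the transcript, let $i_1,\dots,i_m$ be a uniformly random ordering of $[K]\setminus W$, and let $j$ be an independent uniform element of $W$. Write $i_{\leq s}=(i_1,\dots,i_s)$ and $S_s=\{i_1,\dots,i_s\}$. By privacy, $i_{\leq m}$ is a uniform sequence of distinct indices and is independent of each $Q_n$.

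For $0\leq r<m$, call an event $\mathcal E\subseteq\mathcal G$ \emph{$r$-admissible} if it is determined by the transcript and $i_{\leq r}$, and $\Pr(\mathcal E)\geq e^{-o(K)}\Pr(\mathcal G)$. Let $\Pr'$, $\E'$, and $H'$ denote probability, expectation, and entropy conditioned on $\mathcal E$. For $r\leq s<m$, define
\[
\Delta_{n,s}=\ln(K-s)-H'(i_{s+1}\mid Q_n,i_{\leq s})\geq0.
\]
Given the transcript and $i_{\leq s}$, the remaining indices are still uniformly ordered under $\Pr'$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma_{n,s}\triangleq\sum_{s'=s}^{m-1}\Delta_{n,s'}
=\ln\binom{K-s}{D}-H'(W\mid Q_n,i_{\leq s}).
\end{equation}

\begin{lemma}\label{lem:reveal}
Let $\mathcal E$ be $r$-admissible, $n\in[N]$, and $r\leq s<m$.
\begin{itemize}
\item[(i)] We have
\begin{multline*}
\Gamma_{n,s}+\E'\ln\Big(1+\frac{N^s}{B}\big(u_n(S_s)-f_n\big)\Big)\\
\leq\ln\frac{\tau}{B\gamma}+o(K).
\end{multline*}
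\item[(ii)] $\Gamma_{1,s}=o(K)$.
\item[(iii)] If $\varphi:[K]\to[0,1]$ is determined by $(Q_n,i_{\leq s})$, then $|\E'\varphi(i_{s+1})-\E'\varphi(j)|\leq(K/D)\sqrt{\Delta_{n,s}}$.
\item[(iv)] If $s\leq m-2$, then $\Delta_{n,s}\leq\Delta_{n,s+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the variational inequality
\begin{equation}\label{eq:var}
\mathrm{KL}(\mu\|\nu)\geq\E_\mu\ln\psi-\ln\E_\nu\psi,\qquad\psi\geq0.
\end{equation}

(i) Let $\lambda$ and $\lambda'$ be the distributions of $(Q_n,i_{\leq s})$ before and after conditioning on $\mathcal E$. Data processing and the chain rule, applied to $(Q_n,i_{\leq m})$, give
\[
-\ln\Pr(\mathcal E)\geq\mathrm{KL}(\lambda'\|\lambda)+\Gamma_{n,s}.
\]
Apply~\eqref{eq:var} with $\psi=1+N^s(u_n(S_s)-f_n)/B$, for which $\E_\lambda\psi\leq N+1$ by~\eqref{eq:mean}. Then use~\eqref{eq:prob}.

(ii) The event $\mathcal P$ is determined by $Q_1$. Given $\mathcal P$, the sequence $i_{\leq m}$ is thus still uniform and independent of $Q_1$. The same chain rule gives $\Gamma_{1,s}\leq\ln(\Pr(\mathcal P)/\Pr(\mathcal E))$, which is $o(K)$ by~\eqref{eq:prob}.

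(iii) Condition on $\mathcal E$ and $(Q_n,i_{\leq s})$. Let $\mu$ and $\nu$ be the distributions of $i_{s+1}$ and $j$, and let $U$ be uniform on $[K]\setminus S_s$. Then
\begin{equation}\label{eq:mix}
U=\frac{m-s}{K-s}\,\mu+\frac{D}{K-s}\,\nu,
\end{equation}
so $\mu-\nu=\frac{K-s}{D}(\mu-U)$. The average of $\mathrm{KL}(\mu\|U)$ is $\Delta_{n,s}$. The claim follows from the inequalities of Pinsker and Jensen.

(iv) This is a special case of an inequality in~\cite{CGM}, and we include the proof. With the same conditioning, let $\mu_2$ be the distribution of $(i_{s+1},i_{s+2})$. Both of its marginals are $\mu$. Let $U_2$ be uniform on the ordered pairs of distinct elements of $[K]\setminus S_s$, and let $\psi(x,y)=(K-s)^2\mu(x)\mu(y)$. Since $\sum_x\mu(x)^2\geq1/(K-s)$, we have $\E_{U_2}\psi\leq1$. So~\eqref{eq:var} gives $\mathrm{KL}(\mu_2\|U_2)\geq2\,\mathrm{KL}(\mu\|U)$. Averaging yields $\Delta_{n,s}+\Delta_{n,s+1}\geq2\Delta_{n,s}$.
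\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:flat}
Let $m-r=\Omega(K)$, and let $M\geq1$ satisfy $\ln M=o(K)$. If $t(S_r)\leq M\tau$ on some $r$-admissible event $\mathcal E$, then
\[
\frac1\gamma\geq e^{-o(K)}N^{r}\binom{K-r}{D}.
\]
\end{lemma}

\begin{proof}
Put $a(S)=\min\{u_1(S),M\tau\}$ and $b(S)=t(S)+\tau$. On $\mathcal E$, for $r\leq s\leq m$, both $a(S_s)$ and $b(S_s)$ are non-increasing in $s$ and lie in $[\tau/2,2M\tau]$. By telescoping and Lemma~\ref{lem:reveal}(ii),
\[
\sum_{s=r}^{m-1}\Big(\E'\ln\frac{a(S_s)}{a(S_{s+1})}+\E'\ln\frac{b(S_s)}{b(S_{s+1})}+\Delta_{1,s}\Big)
\]
equals some $\sigma=o(K)$, and all of its terms are nonnegative. Among the first $\lceil\sqrt{K(1+\sigma)}\rceil$ values of $s$, there is therefore one for which all three terms are $o(1)$. Fix this $s=r+o(K)$, and write $S=S_s$.

By Markov's inequality, with $\Pr'$-probability $1-o(1)$,
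\[
b(S+i_{s+1})\geq\Big(1-\frac1{10N}\Big)b(S),\quad a(S+i_{s+1})\geq\frac{a(S)}2.
\]
The function $a$ is determined by $Q_1$. So, by Lemma~\ref{lem:reveal}(iii), $a(S+j)\geq a(S)/2$ also holds with $\Pr'$-probability $1-o(1)$. On $\mathcal E$ we have $a(S)\geq\max\{\tau,t(S)\}\geq b(S)/2$. Using~\eqref{eq:mark}, we conclude that with $\Pr'$-probability $1-o(1)$,
\begin{align*}
u_2(S+j)&\leq t(S)-\frac{a(S)}{4N},\\
u_2(S+i_{s+1})&\geq t(S+i_{s+1})\geq t(S)-\frac{a(S)}{5N}.
\end{align*}
Recall that $j$ is uniform on $W$ and $i_{s+1}$ is uniform on $[K]\setminus(S\cup W)$. Hence the set
\[
\widehat W=\Big\{i\notin S:\ u_2(S+i)\leq t(S)-\frac{a(S)}{4N}\Big\}
\]
satisfies $\E'|\widehat W\triangle W|=o(K)$.

Given $Q_2$ and $S$, the set $\widehat W$ is one of at most $K+1$ sublevel sets of the function $i\mapsto u_2(S+i)$. By subadditivity of entropy and concavity of $h$,
\[
H'(W\mid Q_2,i_{\leq s})\leq\ln(K+1)+Kh\Big(\frac{\E'|\widehat W\triangle W|}{K}\Big),
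\]
which is $o(K)$. Since $s=r+o(K)$, \eqref{eq:Gamma} gives
\[
\Gamma_{2,r}\geq\Gamma_{2,s}\geq\ln\binom{K-r}{D}-o(K).
\]
Finally, \eqref{eq:mark} shows that on $\mathcal E$,
\[
u_2(S_r)-f_2\geq t(S_r)-u_2(S_r+j)\geq\frac{\tau}{2N}.
\]
Substituting the last two bounds into Lemma~\ref{lem:reveal}(i) yields
\[
\ln\binom{K-r}{D}+\ln\frac{\tau N^r}{B}\leq\ln\frac{\tau}{B\gamma}+o(K),
\]
as required.
\end{proof}

\begin{lemma}\label{lem:conv1}
If $\ln B=o(K)$, then $\Ke\geq(\eta_N(\alpha)-o(1))K$.
\end{lemma}

\begin{proof}
Protocols with $\gamma\leq0$ satisfy the bound trivially. For the others, apply Lemma~\ref{lem:flat} with $\mathcal E=\mathcal G$ and $M=B$. If $\alpha>1-1/N$, take $r=0$ and use $\binom KD=e^{Kh(\alpha)+o(K)}$. Otherwise, choose $r$ so that $K-r=\min\{K,\lfloor DN/(N-1)\rfloor\}$. Then $D/(K-r)\to1-1/N$, and
\[
N^r\binom{K-r}{D}=e^{o(K)}N^K(N-1)^{-D}.\qedhere
\]
\end{proof}

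\subsection{Achievability Scheme}
In this section, we present the \emph{Truncated Trace protocol}. As in~\cite{TSC}, its gain comes from an all-zero query that needs no answer. As in~\cite{ErH}, the probability of a query depends on its weight, and small nonzero weights are excluded. Recovering a field element from traces is familiar from the repair of Reed--Solomon codes~\cite{GW}.

Let $q=p^{N-1}>N$ and $T=1$, and let $\Tr:\F_q\to\F_p$ be the trace. Fix a basis $a_1,\dots,a_{N-1}$ of $\F_q$ over $\F_p$, put $a_N=0$, and fix $a_0\in\F_q\setminus\{a_1,\dots,a_N\}$.

Let $\gamma$ be given by~\eqref{eq:short}, and define a distribution $\pi$ on $\F_q^K$ as follows. The zero vector has probability $\gamma$. Each support of size $w\geq D$ has probability $\gamma(N-1)^{w-D+1}$, and no other support occurs. Given the support, the nonzero entries are independent and uniform.

\textbf{Step 1:} The user draws $(c_i)_{i\notin W}$ from the corresponding marginal of $\pi$. Let $s$ be the number of its nonzero entries. Under $\pi$, given these entries, the set of zero coordinates inside $W$ has the following distribution $\pi_s$.
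\begin{itemize}
\item If $s=0$, it is $W$ with probability $1/N$, and empty otherwise.
\item If $s\geq1$, it is a random subset that contains each element of $W$ independently with probability $1/N$, conditioned on having size at most $s$.
\end{itemize}

\textbf{Step 2:} The user draws pairwise disjoint sets $I_1,\dots,I_N\subseteq W$, each with distribution $\pi_s$. One way to do so is as follows. If $s=0$, give $W$ to a uniformly chosen server. If $s\geq1$, assign each element of $W$ to an independent uniform server, and then shrink each part to a uniformly random subset of a suitable random size. This is possible because a binomial variable stochastically dominates the same variable conditioned to be at most $s$. The choices in Steps 1 and 2 are independent of $V$.

\textbf{Step 3:} For $i\in W$, put $b_i=a_n$ if $i\in I_n$, and $b_i=a_0$ if $i$ lies in none of the sets. Server $n$ receives the vector $Q_n$ with entries
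\[
Q_{n,i}=\begin{cases}v_i(a_n-b_i),&i\in W,\\ c_i,&i\notin W.\end{cases}
\]
If $Q_n\neq0$, it returns $A_n=\Tr(\sum_iQ_{n,i}X_i)$. Otherwise it returns nothing, and the user sets $A_n=0$.

\begin{lemma}
The Truncated Trace protocol is a JPLC protocol with the gain in~\eqref{eq:short}, and $\Ke/K\to\eta_N(\alpha)$ when $D/K\to\alpha$.
\end{lemma}

\begin{proof}
For $n<N$ we have $A_n-A_N=\Tr(a_nZ)$. These values determine $Z$, because the trace form is nondegenerate.

Condition on $W$. The zero coordinates of $Q_n$ inside $W$ are exactly those in $I_n$. Given the choices in Steps 1 and 2, the other entries inside $W$ are independent and uniform over $\F_q^\times$, because the $v_i$ are. Hence $Q_n$ has distribution $\pi$ for every $W$, which proves privacy.

The expected download is $N(1-\gamma)$ symbols and $B=N-1$, so the gain is $\gamma$. The terms $\binom Kw(N-1)^w$, $0\leq w\leq K$, sum to $N^K$ and are unimodal with a peak at $w=(1-1/N)K+O(1)$. Up to a factor $e^{o(K)}$, the sum in~\eqref{eq:short} is therefore $N^K(N-1)^{-D}$ if $\alpha\leq1-1/N$, and $\binom KD$ otherwise.
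\end{proof}

\section{Proof of Theorem~\ref{thm:long}}\label{sec:long}
\subsection{Converse Proof}
The following lemma restates the converse for Theorem~\ref{thm:long} in terms of the gain.

\begin{lemma}
If $\gamma\geq N^{-m}e^{-o(K)}$, then $\ln B\geq m\ln N-o(K)$.
\end{lemma}

\begin{proof}
We may assume $B\leq N^K$, so that Lemmas~\ref{lem:basic}--\ref{lem:flat} apply. Throughout, $\Pr'$, $\E'$, $\Delta_{n,s}$, and $\Gamma_{n,s}$ refer to the $0$-admissible event $\mathcal G$. Define
\begin{align*}
w_n(S)&=u_n(S)+3N\tau,& \Lambda_{n,s}&=\E'\ln\frac{w_n(S_s)}{\tau},\\
y_{n,s}(i)&=\frac{w_n(S_s+i)}{w_n(S_s)},& x_{n,s}&=\E'y_{n,s}(j).
\end{align*}
On $\mathcal G$ we have $N\leq w_n(S)/\tau\leq B+3N$ for every $S$, and $0<y_{n,s}\leq1$. Also,
\begin{equation}\label{eq:tele}
\Lambda_{n,s}-\Lambda_{n,s+1}=-\E'\ln y_{n,s}(i_{s+1}).
\end{equation}

\emph{Part 1: A bound on $\sum_nx_{n,s}$.}
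Fix $0<\delta<\min\{\alpha/N,1-\alpha\}$, and let $d=\lfloor\delta K\rfloor$. We claim that for large $K$,
\begin{equation}\label{eq:large}
{\Pr}'\big(t(S_{m-d})\leq K\tau\big)<1/K.
\end{equation}
Otherwise, $\mathcal G\cap\{t(S_{m-d})\leq K\tau\}$ is $(m-d)$-admissible along a subsequence. Lemma~\ref{lem:flat} then gives
\[
\frac1\gamma\geq e^{-o(K)}N^{m-d}\binom{D+d}{d}\geq e^{-o(K)}N^m\Big(\frac{D}{Nd}\Big)^{d}.
\]
The last factor is $e^{\Omega(K)}$, contrary to the hypothesis.

By~\eqref{eq:step}, $\sum_ny_{n,s}(j)\leq(t(S_s)+3N^2\tau)/(t(S_s)+3N\tau)$. This sum is also at most $N$. Since $t$ is non-increasing, \eqref{eq:large} implies that, uniformly in $s\leq m-d$,
\begin{equation}\label{eq:sumx}
\sum_nx_{n,s}\leq1+o(1).
\end{equation}

\emph{Part 2: A bound on $\Delta_{n,s}$.}
Fix $0<\theta<(1-\alpha)/\alpha$, and put $k=\lfloor\theta D\rfloor$ and $s_0=m-k$. By~\eqref{eq:large} with a small enough $\delta$, we have $t(S_{s_0})>K\tau$ with $\Pr'$-probability $1-o(1)$. On that event, for large $K$, $u_n(S_{s_0})-f_n\geq u_n(S_{s_0})-2\tau\geq w_n(S_{s_0})/2$, since $f_n\leq f_1$ on $\mathcal G$. Therefore
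\[
\ln\Big(1+\frac{N^{s_0}}{B}\big(u_n(S_{s_0})-f_n\big)\Big)\geq\ln\frac{N^{s_0}w_n(S_{s_0})}{2B}.
\]
Off that event, the left side is nonnegative and the right side is at most $O(K)$. Thus Lemma~\ref{lem:reveal}(i) and the hypothesis on $\gamma$ give, for every $n$,
\begin{equation}\label{eq:upper}
\Lambda_{n,s_0}+\Gamma_{n,s_0}\leq k\ln N+o(K).
\end{equation}

For $s_0<s<m$, condition on $\mathcal G$ and $(Q_n,i_{\leq s})$, and apply~\eqref{eq:var} with $\psi=y_{n,s}$ to the distributions $\mu$ and $U$ in~\eqref{eq:mix}. By~\eqref{eq:mix}, the average of $\E_Uy_{n,s}$ is at most $x_{n,s}+\theta$. Using Jensen's inequality and~\eqref{eq:tele}, we obtain
\[
\Lambda_{n,s}-\Lambda_{n,s+1}+\Delta_{n,s}\geq-\ln(x_{n,s}+\theta).
\]
Let $\bar x_n$ be the average of $x_{n,s}$ over $s_0<s<m$. Summing, and using $\Lambda_{n,m}\geq0$ and convexity, gives
\begin{equation}\label{eq:lower}
\Lambda_{n,s_0+1}+\Gamma_{n,s_0+1}\geq-(k-1)\ln(\bar x_n+\theta).
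\end{equation}

The left side of~\eqref{eq:lower} is at most that of~\eqref{eq:upper}. Hence $\bar x_n\geq1/N-\theta-o(1)$ for every $n$. Since~\eqref{eq:sumx} holds for arbitrarily small $\delta$ and $x_{n,s}\leq1$, we also have $\sum_n\bar x_n\leq1+o(1)$. It follows that $\bar x_1+\theta\leq1/N+N\theta+o(1)$. By~\eqref{eq:lower} and Lemma~\ref{lem:reveal}(ii),
\begin{equation}\label{eq:one}
\Lambda_{1,s_0+1}\geq k(\ln N-N^2\theta)-o(K).
\end{equation}

We transfer this bound to the other servers. On $\mathcal G$, \eqref{eq:step} and the bounds $f_n\geq-2N\tau$ give
\[
w_1(S_{s_0}+j)\leq w_n(S_{s_0})+2N^2\tau\leq(2N+1)w_n(S_{s_0}).
\]
By Lemma~\ref{lem:reveal}(ii) and (iv), $\Delta_{1,s_0}\leq\Gamma_{1,s_0}/k=o(1)$. The function $i\mapsto\ln(w_1(S_{s_0}+i)/\tau)$ is nonnegative and $O(K)$ on $\mathcal G$. So Lemma~\ref{lem:reveal}(iii) yields
\[
\Lambda_{n,s_0}\geq\E'\ln\frac{w_1(S_{s_0}+j)}{\tau}-O(1)\geq\Lambda_{1,s_0+1}-o(K).
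\]
Together with~\eqref{eq:upper} and~\eqref{eq:one}, this gives $\Gamma_{n,s_0}\leq N^2\theta k+o(K)$. By Lemma~\ref{lem:reveal}(iv), uniformly in $n$ and $s\leq s_0$,
\begin{equation}\label{eq:small}
\Delta_{n,s}\leq N^2\theta+o(1).
\end{equation}

\emph{Part 3: The message size.}
For $s<s_0$, \eqref{eq:sumx}, \eqref{eq:small}, and Lemma~\ref{lem:reveal}(iii) give
\[
\sum_n\E'y_{n,s}(i_{s+1})\leq1+\frac{N^2\sqrt\theta}{\alpha}+o(1).
\]
By~\eqref{eq:tele} and Jensen's inequality,
\[
\frac1N\sum_n(\Lambda_{n,s}-\Lambda_{n,s+1})\geq\ln N-\frac{N^2\sqrt\theta}{\alpha}-o(1).
\]
Sum over $s<s_0$, and use $\Lambda_{n,0}\leq\ln(B+3N)$ and $\Lambda_{n,s_0}\geq0$, to get
\[
\ln(B+3N)\geq(m-\theta D)\Big(\ln N-\frac{N^2\sqrt\theta}{\alpha}\Big)-o(K).
\]
Since $\theta$ can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Achievability Scheme}
In this section, we present the \emph{Exterior GRS Code protocol}, for $q\geq K$ and $T=N^m$. Step 1 is the Generalized Reed--Solomon (GRS) construction of~\cite{EHS,EH}. Steps 2 and 3 use the query tree and the alternating signs of Sun and Jafar~\cite{SJ19}. We index them by exterior powers of the code, in place of subsets of the $\binom KD$ candidate demands.

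We identify linear functions of the dataset with elements of $\F_q^K\otimes\F_q^T$. Let $z\in\F_q^K$ have entries $v_i$ on $W$ and zeros elsewhere. The user must learn the values of all functions in $z\otimes\F_q^T$.

\textbf{Step 1:} Fix distinct $\omega_1,\dots,\omega_K\in\F_q$. Put $\beta_i=v_i/\prod_{l\notin W}(\omega_i-\omega_l)$ for $i\in W$, and draw the other $\beta_i$ independently and uniformly from $\F_q^\times$. The user sends every server the code
\[
C=\{(\beta_iP(\omega_i))_{i\in[K]}:\ \deg P\leq m\}.
\]
It has dimension $m+1$ and contains $z$. The user privately fixes a decomposition $C=\langle z\rangle\oplus C'$.

\textbf{Step 2:} Consider a rooted tree of depth $m$ whose nodes are labeled by servers. The root has label $1$. Each node of depth less than $m$ has $N-1$ children, one for each label other than its own. Let $|x|$ be the depth of a node $x$, and let $x'$ be its parent. The space $\bigoplus_x\bigwedge^{|x|}C'$ has dimension $\sum_k\binom mk(N-1)^k=T$. The user draws a uniformly random isomorphism from it onto $\F_q^T$, with components $\iota_x$.

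For a node $x$ of depth $k$, define $\phi_x:\bigwedge^kC\to\F_q^T$ by
\[
\phi_x(\xi+z\wedge\xi')=\iota_x(\xi)+\iota_{x'}(\xi'),
\]
where $\xi\in\bigwedge^kC'$ and $\xi'\in\bigwedge^{k-1}C'$. At the root, the second term is absent. The user sends $\phi_x$ to the server that labels $x$, written in a basis that depends only on $C$.

\textbf{Step 3:} Let $\partial:\bigwedge^{k+1}C\to C\otimes\bigwedge^kC$ be the linear map
\[
\partial(c_0\wedge\dots\wedge c_k)=\sum_{l=0}^k(-1)^lc_l\otimes\bigwedge_{l'\neq l}c_{l'}.
\]
For each of its nodes $x$, the server returns the values of $(\mathrm{id}\otimes\phi_x)\partial\xi$, as $\xi$ ranges over a basis of $\bigwedge^{|x|+1}C$ that depends only on $C$.

\begin{lemma}\label{lem:ext}
The Exterior GRS Code protocol is a JPLC protocol with $\Ke=K-D+1$.
\end{lemma}

\begin{proof}
Let $x$ have depth $k\geq1$, and let $\xi\in\bigwedge^kC'$. The definitions give
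\[
(\mathrm{id}\otimes\phi_x)\partial(z\wedge\xi)+(\mathrm{id}\otimes\phi_{x'})\partial\xi=z\otimes\iota_x(\xi).
\]
The two terms on the left are known from the answers for $x$ and $x'$. At the root $x$, the answer gives $z\otimes\iota_x(1)$ directly. The images of the maps $\iota_x$ span $\F_q^T$, so the user recovers $Z$.

Given $W$, the $\beta_i$ are independent and uniform, so $C$ is independent of $W$. Two nodes with the same label have different parents, and neither is the parent of the other. Hence the maps $\phi_x$ sent to one server use disjoint sets of components $\iota_x$. Given $(C,W,V)$, they thus form a uniformly random injection of $\bigoplus_x\bigwedge^{|x|}C$ into $\F_q^T$, where the sum is over the nodes of that server. This distribution depends only on $C$, which proves privacy.

The number of downloaded $\F_q$-symbols is
\[
\sum_{k=0}^m(N-1)^k\binom{m+1}{k+1}=\frac{N^{m+1}-1}{N-1}.
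\]
Since $T=N^m$, the rate equals~\eqref{eq:cap}.
\end{proof}

\section{Examples}
We illustrate both protocols for $N=2$, $K=3$, $D=2$, and $q=3$, with the demand $Z=v_1X_1+v_2X_2$. For these parameters, the protocol of~\cite{EH} has $T=8$ and rate $2/3$.

\begin{example}
In the Truncated Trace protocol, $T=1$, the trace is the identity, and we take $(a_0,a_1,a_2)=(2,1,0)$. Each of the five supports $\emptyset$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ has probability $1/5$.

With probability $2/5$, $c_3=0$. Then one server is asked for nothing and the other for $\pm Z$. Otherwise $c_3\neq0$, and $\pi_1$ is uniform on $\emptyset$, $\{1\}$, $\{2\}$. The user can realize this by choosing a row of the following table uniformly.
\[
\begin{array}{c|c|c}
(I_1,I_2)&Q_1&Q_2\\ \hline
(\{1\},\{2\})&(0,v_2,c_3)&(-v_1,0,c_3)\\
(\{2\},\{1\})&(v_1,0,c_3)&(0,-v_2,c_3)\\
(\emptyset,\emptyset)&(-v_1,-v_2,c_3)&(v_1,v_2,c_3)
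\end{array}
\]
In every case $A_1-A_2=Z$. The expected download is $8/5$ symbols, so the rate is $5/8$.
\end{example}

\begin{example}
In the Exterior GRS Code protocol, $T=2$, and the tree has two nodes. Let $c$ span $C'$. The user draws a uniformly random ordered basis $(e,e')$ of $\F_3^2$.

Server 1 receives $e$ and returns two symbols that determine $z\otimes e$ and $c\otimes e$. Server 2 receives the isomorphism $C\to\F_3^2$ with $z\mapsto e$ and $c\mapsto e'$. This isomorphism is uniformly distributed whatever $z$ is. The server returns a nonzero multiple of $z\otimes e'-c\otimes e$. The user obtains $z\otimes e$ and $z\otimes e'$, and hence $Z$, from three symbols. The rate is $2/3$.
\end{example}

\end{document}
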